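\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}

\title{A Short Proof of Memory-Independent Communication Lower Bounds\\ for Load-Balanced Classical Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel matrix multiplication requires communication even when local memory is unlimited.
Al Daas, Ballard, Grigori, Kumar, and Rouse proved a three-case lower bound on the number of words that some processor sends or receives, for classical algorithms that begin with one copy of the input, finish with one copy of the output, and balance either work or data.
Their proof uses the Loomis--Whitney inequality to set up a nonlinear program, which is solved case by case with the Karush--Kuhn--Tucker conditions.
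We prove the same bound, with the same constants and lower-order terms, by a short direct argument.
It uses only counting and one application of the three-term arithmetic--geometric mean inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Moving data between processors often takes longer than computing with it, and lower bounds tell us how much of this movement is unavoidable.
For classical matrix multiplication, the answer depends on the shapes of the matrices.
Demmel et al.~\cite{DE13} identified three regimes, according to the number of processors.
Al Daas et al.~\cite{ABGKR22} sharpened the constants in all three, for algorithms that start and finish with one copy of the data and balance either work or data.

Most of the proof in \cite{ABGKR22} concerns an optimization problem.
Its nonlinear constraint is shown to be quasiconvex, the Karush--Kuhn--Tucker (KKT) conditions are shown to suffice for such constraints, and a primal--dual pair is checked in each regime.

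This paper gives a proof of their theorem that has no optimization problem and does not invoke a geometric inequality.
We compare the work of a processor with a box, obtained by trimming a cube to fit the iteration space.
We apply the arithmetic--geometric mean (AM--GM) inequality to a slice of the work, with the side lengths of the box as weights.
The resulting inequality is linear, so the rest of the argument is addition.
The three regimes enter only when we write down the side of the cube.

The whole proof is Lemma~\ref{lem:box} and Theorem~\ref{thm:main} in \S\ref{sec:main}.
We review earlier work in \S\ref{sec:related}, fix the model in \S\ref{sec:prelim}, and recall the matching algorithm in \S\ref{sec:algo}.
In \S\ref{sec:comparison} we compare the two proofs and identify the ideas that we inherit.

\section{Related Work}
\label{sec:related}

\subsection{Bounds for Matrix Multiplication}

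Lower bounds that depend on the memory size begin with Hong and Kung \cite{HK81}.
For $n\times n$ matrices on $P$ processors, a bound of order $n^2/P^{2/3}$ was proved by Aggarwal, Chandra, and Snir \cite{ACS90} in a model with shared memory, and by Irony, Toledo, and Tiskin \cite{ITT04} for distributed memory.
The latter paper brought the Loomis--Whitney inequality into the subject.
Ballard et al.~\cite{BDHLS12} named such bounds memory-independent, and Demmel et al.~\cite{DE13} extended them to rectangular matrices.
The work closest to ours is that of Al Daas et al.~\cite{ABGKR22}, who obtained the leading constants $1$, $2$, and $3$.
Theirs is the only earlier proof of the full theorem that we know.

\subsection{Bounds for Other Computations}

Ballard and Rouse \cite{BR20} derive memory-independent bounds for a tensor computation by constrained optimization.
This approach has also been applied to multiple tensor-times-matrix products \cite{TTM22} and to symmetric matrix computations \cite{SYM24}.
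Dinh et al.~\cite{DGKDZ26} treat sparse matrix products by optimizing over entropy inequalities.

\subsection{Inequalities for Projections}

Loomis and Whitney \cite{LW49} showed, by slicing, that a finite set $F\subset\mathbb{Z}^3$ whose projections onto the coordinate planes have sizes $a,b,c$ satisfies $abc\geq |F|^2$.
A standard consequence is $a+b+c\geq 3|F|^{2/3}$ \cite[eq.~(1)]{LR16}, which gives the third case of Theorem~\ref{thm:main}.
Lev and Rudnev \cite{LR16} give a rearrangement proof of the exact minimum of $a+b+c$ in the unbounded lattice.
The first two cases of the theorem differ from that problem because the iteration space is too thin to hold a cube of the required volume.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Parallel Computation Model}
\label{sec:model}

There are $P$ processors, each with a private memory of unlimited size.
A \emph{classical} algorithm computes $\CC=\A\B$ by assigning each scalar product $\A(i_1,i_2)\B(i_2,i_3)$ to a processor and summing the results.
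A \emph{word} is an input entry or a partial sum of one output entry.
Each input entry starts on one processor and each output entry ends on one processor, which we call its \emph{owner}.
The algorithm \emph{balances work} if all processors perform equally many products, and it \emph{balances data} if all own equally many entries in total.

A processor \emph{touches} an entry if one of its products uses that entry or contributes to it.
It must receive every input entry that it touches but does not own.
It must also send a partial sum for every output entry that it touches but does not own.

We measure the communication of a processor by the number of words it sends plus the number it receives.
This is the quantity bounded by the proof in \cite{ABGKR22}, where it serves as the lower bound on the cost along the critical path.
For machines that overlap sending with receiving, Corollary~\ref{cor:receive} also bounds the received words alone, provided work is balanced.

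\subsection{Fundamental Results}

The only result that we quote is the AM--GM inequality:
\[
u_1+u_2+u_3\geq 3(u_1u_2u_3)^{1/3}\qquad\text{for } u_1,u_2,u_3\geq 0,
\]
with equality exactly when $u_1=u_2=u_3$.
We write $[n]$ for $\{1,\dots,n\}$.

\section{Main Lower Bound Result}
\label{sec:main}

\subsection{Key Inequality}

Take a cube of side $x$, and trim two of its sides to at most $n$ and $k$.
The lemma says that a set with at least the volume of this box has at least its total projected area.
The sides need not be integers.

\begin{lemma}
\label{lem:box}
Let $F\subseteq[m]\times[n]\times[k]$, and let $a$, $b$, $c$ be the sizes of the projections of $F$ that delete the first, second, and third coordinate, respectively.
Let $x>0$, $y=\min\{x,n\}$, and $z=\min\{x,k\}$.
If $|F|\geq xyz$, then
\[
a+b+c\geq xy+xz+yz.
\]
\end{lemma}

\begin{proof}
Put $V=xyz$.
Let $F_\ell$ be the slice of $F$ with third coordinate $\ell$, and let $w_\ell=|F_\ell|/|F|$.
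Let $a_\ell$ and $b_\ell$ count the distinct second and first coordinates in $F_\ell$, respectively.
Then $\sum_\ell a_\ell=a$, $\sum_\ell b_\ell=b$, and $\sum_\ell w_\ell=1$.

A point of $F_\ell$ is determined by its first two coordinates, so both $a_\ell b_\ell$ and $c$ are at least $|F_\ell|\geq w_\ell V$.
By AM--GM,
\begin{equation}
\label{eq:slice}
xa_\ell+yb_\ell+zw_\ell c\;\geq\;3\,(w_\ell V\cdot a_\ell b_\ell\cdot c)^{1/3}\;\geq\;3w_\ell V.
\end{equation}
Summing over $\ell$ gives
\begin{equation}
\label{eq:linear}
xa+yb+zc\geq 3xyz.
\end{equation}

Next, $|F|\leq nb$ and $|F|\leq kc$, because the deleted coordinates take at most $n$ and $k$ values.
If $y<x$, then $y=n$, and so $b\geq xz$.
If $z<x$, then $z=k$, and so $c\geq xy$.
Therefore
\begin{align*}
x(a+b+c)&=(xa+yb+zc)+(x-y)\,b+(x-z)\,c\\
&\geq 3xyz+(x-y)\,xz+(x-z)\,xy\\
&=x(xy+xz+yz).\qedhere
\end{align*}
\end{proof}

\subsection{Communication Lower Bound}

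It remains to choose a processor and a value of $x$.

\begin{theorem}[{Al Daas et al.~\cite[Theorem 1]{ABGKR22}}]
\label{thm:main}
Suppose a classical algorithm multiplies an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix on $P$ processors, begins with one copy of the inputs, finishes with one copy of the output, and balances either work or data.
Let $m\geq n\geq k$ be the numbers $n_1,n_2,n_3$ in sorted order.
Then some processor sends or receives a total of at least
\[
D-\frac{mn+mk+nk}{P}
\]
words, where
\[
D=\begin{cases}
\dfrac{mn+mk}{P}+nk & \text{if } 1\leq P\leq \dfrac mn,\\[2ex]
2\left(\dfrac{mnk^2}{P}\right)^{1/2}+\dfrac{mn}{P} & \text{if } \dfrac mn\leq P\leq\dfrac{mn}{k^2},\\[2ex]
3\left(\dfrac{mnk}{P}\right)^{2/3} & \text{if } \dfrac{mn}{k^2}\leq P.
\end{cases}
\]
\end{theorem}

\begin{proof}
If work is balanced, choose a processor that owns the fewest entries.
If data is balanced, choose one that performs the most products.
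Either way, it performs at least $mnk/P$ products and owns at most $(mn+mk+nk)/P$ entries.

Order the three loop indices so that its products form a set $F\subseteq[m]\times[n]\times[k]$.
Each matrix is indexed by a different pair of coordinates, so the processor touches $a+b+c$ entries, in the notation of Lemma~\ref{lem:box}.
Each of these that it does not own costs it a word.
It thus suffices to show that $a+b+c\geq D$.

Choose $x$ from the table below.
In each row, the third column restates the range of $P$ and determines $y=\min\{x,n\}$ and $z=\min\{x,k\}$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\text{range of } P & x & \text{range of } x & (y,z) & xy+xz+yz\\ \hline
P\leq m/n & m/P & n\leq x & (n,k) & (n+k)x+nk\\
m/n\leq P\leq mn/k^2 & (mn/P)^{1/2} & k\leq x\leq n & (x,k) & x^2+2kx\\
mn/k^2\leq P & (mnk/P)^{1/3} & x\leq k & (x,x) & 3x^2
\end{array}
\]
In every row, $xyz=mnk/P\leq|F|$ and the last column equals $D$.
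Lemma~\ref{lem:box} gives $a+b+c\geq D$.
\end{proof}

For square matrices, the bound reads $3n^2/P^{2/3}-3n^2/P$.
When work is balanced, we can also count traffic in one direction only.

\begin{corollary}
\label{cor:receive}
If the algorithm in Theorem~\ref{thm:main} balances work, then some processor receives at least $D-(mn+mk+nk)/P$ words.
\end{corollary}

\begin{proof}
The preceding proof shows that every processor touches at least $D$ entries.
An entry touched by $t$ processors causes at least $t-1$ words to be transferred, since at most one of them owns it.
Hence at least $PD-(mn+mk+nk)$ words are transferred in all, and some processor receives at least a $1/P$ share of them.
\end{proof}

\section{Optimal Parallel Algorithm}
\label{sec:algo}

The box in our proof is the one assigned to each processor by a known algorithm \cite{ABGJP95}, whose analysis we recall from \cite[\S5]{ABGKR22}.
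Assume that the values $x,y,z$ in the table are integers dividing $m,n,k$, respectively, and that $P$ divides $mn$, $mk$, and $nk$.
Set $p=m/x$, $q=n/y$, and $r=k/z$.
Tile the iteration space with $pqr=P$ boxes of size $x\times y\times z$, one per processor.

A box touches matrix blocks of sizes $yz$, $xz$, and $xy$, which are shared by $p$, $q$, and $r$ processors, respectively.
Divide the ownership of each block equally among the processors that share it.
Each processor gathers its two input blocks, multiplies them, and sends the partial sums to their owners.
The number of words it receives is
\[
\Bigl(1-\frac1p\Bigr)yz+\Bigl(1-\frac1q\Bigr)xz+\Bigl(1-\frac1r\Bigr)xy=D-\frac{mn+mk+nk}{P},
\]
and it sends equally many.
Under these divisibility assumptions, Corollary~\ref{cor:receive} is therefore attained exactly.
The same expression is the bandwidth cost in \cite{ABGKR22}, where bidirectional links let the sends and receives overlap.

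\section{Conclusion}
\label{sec:conclusion}

The three cases of Theorem~\ref{thm:main} are one inequality about a trimmed cube.
The thresholds $P=m/n$ and $P=mn/k^2$ are the points at which the side of the cube equals $n$ and $k$.

\subsection{Comparison to the Existing Proof}
\label{sec:comparison}

The proof in \cite{ABGKR22} rests on five lemmas: the Loomis--Whitney inequality, quasiconvexity of the product constraint, sufficiency of the KKT conditions, bounds on access to each array, and the three-case solution of the nonlinear program.
Lemma~\ref{lem:box} replaces all five.
Two things account for the saving.
First, AM--GM is applied directly to a slice, so a single use of it does both the geometric and the nonlinear work.
Second, \eqref{eq:linear} is linear, so the bounds on $b$ and $c$ can be added to it without any criterion for optimality.

Several ingredients are inherited.
The choice of processor and the reduction to projections follow \cite{ABGKR22}, which builds on \cite{ITT04,DE13}.
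The counts $|F|\leq nb$ and $|F|\leq kc$ are two of the three in \cite[Lemma 4]{ABGKR22}.
Our coefficients $x-y$ and $x-z$, once divided by $x$, agree with two of the dual variables in \cite[Lemma 5]{ABGKR22}, and AM--GM appears in that paper in the proof of quasiconvexity.

Inequality \eqref{eq:linear}, taken over all positive $x,y,z$ with $xyz\leq|F|$, is an equivalent form of the three-dimensional Loomis--Whitney inequality, and we do not claim it as new.
Its derivation from \eqref{eq:slice} combines the slicing of \cite{LW49} with the normalization used in the textbook proof of H\"older's inequality \cite{HLP52}.
Our contribution is the direct route from a slice to the complete three-case bound.

\subsection{Extensions}

The proof also identifies the sets that attain equality in Lemma~\ref{lem:box}.
For such a set, both steps of \eqref{eq:slice} are equalities for every $\ell$.
If $F_\ell$ is nonempty, the second step forces $a_\ell b_\ell=c=|F_\ell|=w_\ell V$.
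Each nonempty slice is then a Cartesian product that fills the third projection, so $F$ is a Cartesian product.
The first step forces $xa_\ell=yb_\ell=zw_\ell c=w_\ell V$, which gives $c=xy$, $w_\ell=1/z$, $a_\ell=y$, and $b_\ell=x$.
Thus equality holds exactly when $F$ is a product of three sets of sizes $x$, $y$, and $z$.
Up to relabeling indices, these are the boxes of \S\ref{sec:algo}.

\begin{thebibliography}{99}

\bibitem{ABGJP95}
R.~C. Agarwal, S.~M. Balle, F.~G. Gustavson, M.~Joshi, and P.~Palkar.
A three-dimensional approach to parallel matrix multiplication.
\emph{IBM J. Res. Dev.} 39 (1995), 575--582.

\bibitem{ACS90}
A.~Aggarwal, A.~K. Chandra, and M.~Snir.
Communication complexity of PRAMs.
\emph{Theoret. Comput. Sci.} 71 (1990), 3--28.

\bibitem{ABGKR22}
H.~Al Daas, G.~Ballard, L.~Grigori, S.~Kumar, and K.~Rouse.
Tight memory-independent parallel matrix multiplication communication lower bounds.
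arXiv:2205.13407, 2022.

\bibitem{TTM22}
H.~Al Daas, G.~Ballard, L.~Grigori, S.~Kumar, and K.~Rouse.
Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation.
arXiv:2207.10437, 2022.

\bibitem{SYM24}
H.~Al Daas et al.
Communication lower bounds and optimal algorithms for symmetric matrix computations.
arXiv:2409.11304, 2024.

\bibitem{BDHLS12}
G.~Ballard, J.~Demmel, O.~Holtz, B.~Lipshitz, and O.~Schwartz.
Strong scaling of matrix multiplication algorithms and memory-independent communication lower bounds.
arXiv:1202.3177, 2012.

\bibitem{BR20}
G.~Ballard and K.~Rouse.
General memory-independent lower bound for MTTKRP.
In \emph{Proc. SIAM Conference on Parallel Processing for Scientific Computing}, 2020.

\bibitem{DE13}
J.~Demmel, D.~Eliahu, A.~Fox, S.~Kamil, B.~Lipshitz, O.~Schwartz, and O.~Spillinger.
Communication-optimal parallel recursive rectangular matrix multiplication.
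In \emph{Proc. IPDPS}, 2013.

\bibitem{DGKDZ26}
G.~Dinh, V.~Goyal, R.~Kimmerer, J.~Demmel, and Z.~Zhang.
Information-theoretic communication lower bounds for sparse matrix multiplication.
arXiv:2611.40250, 2026.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}, 2nd ed.
Cambridge University Press, 1952.

\bibitem{HK81}
J.-W. Hong and H.~T. Kung.
I/O complexity: the red-blue pebble game.
In \emph{Proc. STOC}, 1981.

\bibitem{ITT04}
D.~Irony, S.~Toledo, and A.~Tiskin.
Communication lower bounds for distributed-memory matrix multiplication.
\emph{J. Parallel Distrib. Comput.} 64 (2004), 1017--1026.

\bibitem{LR16}
V.~F. Lev and M.~Rudnev.
Minimizing the sum of projections of a finite set.
arXiv:1610.02504, 2016.

\bibitem{LW49}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bull. Amer. Math. Soc.} 55 (1949), 961--962.

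\end{thebibliography}

\end{document}
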